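\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[A short proof of the series expansion of the scale matrix]{A short proof of the series expansion formula of the scale matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Markov additive process with a constant positive drift and i.i.d.\ downward jumps at the epochs of a finite-state Markovian arrival process, possibly killed. Ivanovs and Yamazaki expressed its scale matrix as a series of matrix exponentials, using occupation densities, analytic continuation and a limit in the killing rate. We give a short proof of their formula that needs none of these. It starts from the Laplace transform defining the scale matrix and evaluates the generating function of the number of arrivals at negative times.

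\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 60J28, 44A10.

\noindent\textbf{Keywords:} Markov additive processes, scale matrices, phase-type distributions, Markovian arrival processes, Laplace transforms.
\end{abstract}

\maketitle

\section{Introduction}

Exit problems for Markov additive processes (MAPs) without upward jumps arise in insurance, queueing and sequential analysis. Many of them are solved in terms of a single matrix-valued function, the \emph{scale matrix}; see \cite{IP12,KP08}, and \cite{Noba} for a recent operator-valued extension. The scale matrix is specified through its Laplace transform, and explicit expressions are scarce.

Ivanovs and Yamazaki \cite[Thm.\ 8]{IY} found such an expression for a process that drifts upward at a constant rate and makes i.i.d.\ downward jumps at the epochs of a phase-type (PH) renewal process. They extended it to Markov-modulated interarrival times \cite[Thm.\ 15]{IY}, and used it to evaluate the cumulative sum (CUSUM) procedure in change-point detection. To the best of our knowledge, theirs is the only existing proof of the formula in this generality. It has four steps.
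\begin{enumerate}
\item The process is killed at a positive rate, and its scale matrix is written, following \cite{IP12}, in terms of the first passage generator and the matrices of expected occupation times.
\item The occupation matrices are expanded according to the number of jumps.
\item One of the resulting series is shown to be entire, using the finiteness of the occupation matrices, and is continued analytically to negative levels.
\item The killing rate is sent to zero, using the continuity of the scale matrix in this rate and a bound from renewal theory.
\end{enumerate}

In this paper, we replace these steps by one computation. The scale matrix has Laplace transform $\bs F(s)^{-1}$, where $\bs F$ is the matrix exponent of the MAP, and for large $s$
\[
\bs F(s)^{-1}=\int_0^\infty e^{-\bs F(s)u}\,\D u .
\]
The integrand is the moment generating function $e^{\bs F(s)t}$ of the process, taken at the \emph{negative time} $t=-u$. When it is expanded according to the number of jumps, each term of the integral is the Laplace transform of the corresponding term of the series in \cite{IY}. The only tools are the exponential series, Fubini's theorem and the uniqueness of Laplace transforms. Killed and non-killed processes are treated together, and the modulator need not be irreducible.

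The formula is due to \cite{IY}, and the ingredients of our proof have precedents. Transform inversion gave the earlier special cases: Poisson arrivals in Landriault and Willmot \cite[Thm.\ 2.2]{LW20}, and Erlang interarrival times with constant jumps in Albrecher et al.\ \cite[Thm.\ 2]{AAI14}. This route was set aside in \cite{IY} as infeasible for general PH laws. The Poisson case was also obtained by lattice approximation in \cite{BO20}, and for constant jumps it goes back to Erlang \cite{Erlang}; see \cite{BOS} for expansions for general spectrally negative L\'evy processes. Claim distributions at negative times are familiar in scalar ruin theory as pseudo-distributions \cite{LL08}. The generating function in Lemma~\ref{lem:gf} below is classical for non-negative times \cite{Neuts79}, and the counting of matrix products by which we prove it appears, for numerical purposes, in \cite[App.\ A]{IY}. Our contribution is to observe that these elementary facts prove the whole theorem.

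The paper is organized as follows. Section~\ref{sec:prelim} defines the process and its scale matrix. Section~\ref{sec:series} contains the theorem and its complete proof. Appendix~\ref{app:exit}, which the proof does not use, checks directly that the series solves the two-sided exit problem.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{IY}. The identity and zero matrices are written $\bs I$ and $\bs O$, and $\bs 1$ is the column vector of ones. We use the submultiplicative norm $\|\bs M\|:=\max_i\sum_j|\bs M_{ij}|$.

\subsection{The process}
Let $\bs T$ and $\bs B$ be $\mathfrak n\times\mathfrak n$ matrices such that the off-diagonal entries of $\bs T$, the entries of $\bs B$, and the entries of $\bs q:=-(\bs T+\bs B)\bs 1$ are all non-negative. They define a Markovian arrival process $(N,J)$; see \cite[Ch.\ XI]{APQ}. From phase $i$, the chain $J$ moves to $j\neq i$ without an arrival at rate $\bs T_{ij}$, moves to any $j$ with an arrival at rate $\bs B_{ij}$, and is killed at rate $\bs q_i$. The process $N$ counts the arrivals.

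Let $\gamma>0$, and let $C_1,C_2,\ldots$ be i.i.d.\ non-negative random variables independent of $(N,J)$. We consider the MAP $(X,J)$ with
\begin{equation}\label{eq:MAP}
X_t:=X_0+\gamma t-S_{N_t},\qquad S_n:=\sum_{i=1}^nC_i,\qquad S_0:=0 .
\end{equation}
Its matrix exponent is
\[
\bs F(s):=\gamma s\bs I+\bs T+\varphi(s)\bs B,\qquad \varphi(s):=\e(e^{-sC_1})\in(0,1],\qquad s\geq0 .
\]
Possibly defective PH interarrival times, with initial distribution $\bs\alpha$ and exit rate vector $\bs t$, correspond to $\bs B=\bs t\bs\alpha$. This is the setting of \cite[Thm.\ 8]{IY}. The change-point model of \cite[Thm.\ 15]{IY} is another choice of $\bs T$ and $\bs B$.

\subsection{The scale matrix}
The \emph{scale matrix} is the continuous function $\bs W:[0,\infty)\to\R^{\mathfrak n\times\mathfrak n}$ such that
\begin{equation}\label{eq:def}
\int_0^\infty e^{-sx}\bs W(x)\,\D x=\bs F(s)^{-1}\qquad\text{for all sufficiently large }s .
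\end{equation}
There is at most one such function, by Lerch's theorem \cite[Ch.\ II]{Widder}: two continuous functions on $[0,\infty)$ coincide if their Laplace transforms converge and agree on a half-line. In \cite[Thm.\ 1]{IP12} and \cite[Sec.\ 3.1]{IY} the same characterization is stated with the particular half-line $s>\max\{\Re(z):\det\bs F(z)=0\}$, so it describes the same function. We do not need to assume that a solution of \eqref{eq:def} exists, because the proof below exhibits one.

\section{Series expansion of the scale matrix}\label{sec:series}

For $k\geq1$, let $\bs T_k$ be the $k\times k$ block matrix below, and let $\bs P_k(u)$ be the top-right block of its exponential:
\[
\bs T_k:=\begin{pmatrix}
\bs T&\bs B& & \\
 &\ddots&\ddots& \\
 & &\bs T&\bs B\\
 & & &\bs T
\end{pmatrix},
\qquad
\bs P_k(u):=\bs e_{k1}^\top e^{\bs T_ku}\bs e_{kk},\qquad u\in\R .
\]
Here blank blocks are zero, and $\bs e_{k1}$ and $\bs e_{kk}$ are the first and last block columns of the $\mathfrak nk\times\mathfrak nk$ identity matrix. Put $r:=\|\bs T\|+\|\bs B\|$.

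\begin{theorem}[{\cite[Thms.\ 8 and 15]{IY}}]\label{thm:W}
The scale matrix of the MAP \eqref{eq:MAP} is given by
\begin{equation}\label{eq:W}
\bs W(x)=\frac1\gamma\sum_{k\geq1}\int_{y\in[0,x]}\bs e_{k1}^\top e^{\bs T_k(y-x)/\gamma}\bs e_{kk}\,\p(S_{k-1}\in\D y),\qquad x\geq0 .
\end{equation}
The series converges absolutely, and uniformly on bounded intervals. Moreover, $\|\bs W(x)\|\leq e^{rx/\gamma}/\gamma$.
\end{theorem}

We first compute the generating function of the blocks $\bs P_k$.

\begin{lemma}\label{lem:gf}
For $u\in\R$, $z\in[0,1]$ and $v\geq0$,
\begin{equation}\label{eq:gf}
\sum_{k\geq1}z^{k-1}\bs P_k(u)=e^{(\bs T+z\bs B)u}
\qquad\text{and}\qquad
\sum_{k\geq1}\sup_{|w|\leq v}\|\bs P_k(w)\|\leq e^{rv}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bs A_{m,k}$ be the top-right block of $\bs T_k^m$, so that $\bs P_k(u)=\sum_{m\geq0}\bs A_{m,k}u^m/m!$. When $\bs T_k^m$ is multiplied out, each factor either keeps the block index and contributes $\bs T$, or raises it by one and contributes $\bs B$. Thus $\bs A_{m,k}$ is the sum of all ordered products of $m$ factors, of which $k-1$ are $\bs B$ and the others are $\bs T$. Consequently
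\[
\sum_{k\geq1}z^{k-1}\bs A_{m,k}=(\bs T+z\bs B)^m
\qquad\text{and}\qquad
\sum_{k\geq1}\|\bs A_{m,k}\|\leq r^m .
\]
Multiply these by $u^m/m!$ and $v^m/m!$, respectively, and sum over $m$. The second relation justifies changing the order of summation in the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Write the right-hand side of \eqref{eq:W} as $\bs V(x)=\sum_{k\geq1}\bs V_k(x)$, where
\[
\bs V_k(x):=\frac1\gamma\,\e\Big(\bs P_k\Big(\frac{S_{k-1}-x}{\gamma}\Big);\,S_{k-1}\leq x\Big)
=\frac1\gamma\,\e\,\bs P_k\Big(-\frac{(x-S_{k-1})^+}{\gamma}\Big).
\]
The two expressions agree because $S_0=0$ and $\bs P_k(0)=\bs O$ for $k\geq2$. The second shows that $\bs V_k$ is continuous, by bounded convergence. By the bound in \eqref{eq:gf}, the series converges absolutely and uniformly on bounded intervals. Hence $\bs V$ is continuous, and $\|\bs V(x)\|\leq e^{rx/\gamma}/\gamma$.

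Let $s>r/\gamma$. Substituting $x=S_{k-1}+\gamma u$ in the $k$-th term, and then applying \eqref{eq:gf} with $z=\varphi(s)$, we obtain
\begin{align*}
\int_0^\infty e^{-sx}\bs V(x)\,\D x
&=\sum_{k\geq1}\e(e^{-sS_{k-1}})\int_0^\infty e^{-\gamma su}\bs P_k(-u)\,\D u\\
&=\int_0^\infty e^{-\gamma su}\sum_{k\geq1}\varphi(s)^{k-1}\bs P_k(-u)\,\D u
=\int_0^\infty e^{-\bs F(s)u}\,\D u=\bs F(s)^{-1}.
\end{align*}
Fubini's theorem applies throughout, since $e^{-\gamma su}\sum_{k\geq1}\|\bs P_k(-u)\|\leq e^{-(\gamma s-r)u}$ is integrable. The same bound shows that $e^{-\bs F(s)u}\to\bs O$ as $u\to\infty$, which gives the last equality. Thus the continuous function $\bs V$ satisfies \eqref{eq:def}, and so $\bs V=\bs W$.
\end{proof}

\begin{remark}
For $t\geq0$, the $(i,j)$-th entry of $\bs P_k(t)$ is $\p(N_t=k-1,J_t=j\mid J_0=i)$. The proof in \cite{IY} rests on this interpretation, and therefore has to reach the negative arguments in \eqref{eq:W} by analytic continuation. Lemma~\ref{lem:gf} is an identity between power series, in which the sign of $u$ plays no role. Killing is likewise unnecessary, because our integrals are made to converge by taking $s$ large.
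\end{remark}

\begin{example}
Let $\mathfrak n=1$, $\bs T=-(\lambda+q)$ and $\bs B=\lambda$, so that $X$ is a Cram\'er--Lundberg process killed at rate $q\geq0$. Comparing coefficients of $z$ in \eqref{eq:gf} gives $\bs P_{k+1}(u)=e^{-(\lambda+q)u}(\lambda u)^k/k!$. Then \eqref{eq:W} becomes the formula of \cite{BO20,LW20}:
\[
\bs W(x)=\frac1\gamma\sum_{k\geq0}\frac{(-\lambda/\gamma)^k}{k!}\int_{y\in[0,x]}(x-y)^ke^{(\lambda+q)(x-y)/\gamma}\,\p(S_k\in\D y),\qquad x\geq0 .
\]
\end{example}

\appendix

\section{The two-sided exit identity}\label{app:exit}

The probabilistic meaning of the scale matrix is established in \cite[Thm.\ 1]{IP12} for irreducible $J$, and \cite[Rem.\ 5]{IY} notes that this assumption can be dropped. For the process \eqref{eq:MAP}, the standard martingale argument confirms this directly. It shows that the series \eqref{eq:W} has its intended meaning without any appeal to fluctuation theory.

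Let $\sigma_a^+:=\inf\{t\geq0:X_t>a\}$ and $\sigma_0^-:=\inf\{t\geq0:X_t<0\}$, each taken to be infinite if the process is killed first. For $0\leq x\leq a$, let $\bs\Pi(x,a)$ be the matrix with entries
\[
\bs\Pi(x,a)_{ij}:=\p\big(\sigma_a^+<\sigma_0^-,\,J_{\sigma_a^+}=j\mid X_0=x,\,J_0=i\big).
\]

\begin{proposition}
For the MAP \eqref{eq:MAP} and $a>0$, the matrix $\bs W(a)$ given by \eqref{eq:W} is invertible, and $\bs\Pi(x,a)=\bs W(x)\bs W(a)^{-1}$ for $0\leq x\leq a$.
\end{proposition}

\begin{proof}
Set $\bs W(y):=\bs O$ for $y<0$, and $\bs g(y):=\bs T\bs W(y)+\bs B\,\e\bs W(y-C_1)$ for $y\geq0$. By \eqref{eq:def}, the Laplace transform of $\bs g$ is $\bs I-\gamma s\bs F(s)^{-1}$ for large $s$. Lerch's theorem therefore gives
\begin{equation}\label{eq:volterra}
\gamma\bs W(x)=\bs I-\int_0^x\bs g(y)\,\D y,\qquad x\geq0 .
\end{equation}

Let $M_t$ be row $J_t$ of $\bs W(X_t)$, with $M_t=0$ after killing. Let $\sigma$ be the minimum of $\sigma_a^+$, $\sigma_0^-$ and the killing time. Then $\sigma<\infty$ a.s., because from any state the probability of no arrival during the next $(a+1)/\gamma$ units of time is at least $e^{-\|\bs B\|(a+1)/\gamma}$.

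Before $\sigma$ and between transitions, \eqref{eq:volterra} shows that $M$ is absolutely continuous, with derivative equal a.e.\ to row $J_t$ of $-\bs g(X_t)$. In state $(y,i)$, the jumps of $M$ are compensated at rate
\[
\sum_{j\neq i}\bs T_{ij}\big(\bs W_j(y)-\bs W_i(y)\big)+\sum_j\bs B_{ij}\big(\e\bs W_j(y-C_1)-\bs W_i(y)\big)-\bs q_i\bs W_i(y)=\bs g_i(y),
\]
where a single subscript on $\bs W$ or $\bs g$ denotes a row. The two contributions cancel, so $(M_{t\wedge\sigma})_{t\geq0}$ is a bounded martingale.

The process passes above $a$ continuously and passes below $0$ by a jump. Hence $M_\sigma$ is row $J_{\sigma_a^+}$ of $\bs W(a)$ on $\{\sigma_a^+<\sigma_0^-\}$, and is zero otherwise. Letting $t\to\infty$ yields $\bs W(x)=\bs\Pi(x,a)\bs W(a)$. At $x=0$ this reads $\bs I/\gamma=\bs\Pi(0,a)\bs W(a)$, so $\bs W(a)$ is invertible.
\end{proof}

\end{document}
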